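# Optimal Bayesian Regret for Reinforcement Learning with Matérn Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, the optimal Bayesian regret of episodic reinforcement learning when the reward and the dynamics are drawn from a Matérn Gaussian process. Let $\nu>0$ be the smoothness, $d_s$ the state dimension, and $\nu_*=\max\{\nu,2\nu-2\}$. We prove that posterior sampling has regret $\tilde O(N^{(\nu_*+d_s)/(2\nu_*+d_s)})$ after $N$ episodes, and we prove a matching lower bound for every algorithm. The exponent does not depend on the action dimension, and it is strictly smaller than the exponent given by the maximum information gain. The proof counts information only near the graph of the optimal policy. For $\nu>2$, its leading term counts only information about differences between actions.

## 1 Introduction

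We consider episodic reinforcement learning (RL) with continuous states and actions, in which the reward and the dynamics are drawn from a Gaussian process (GP). The standard Bayesian algorithm for this problem is posterior sampling (PSRL) [Strens, 2000; Osband et al., 2013]. Its existing guarantees are expressed through the maximum information gain $\gamma_N$ of the state-action space [Chowdhury and Gopalan, 2019; Flynn et al., 2026]. For a fixed horizon, the best of them has order $\sqrt{N\gamma_N}$ up to logarithms. Under a Matérn kernel with smoothness $\nu$, this is
$$\tilde O\big(N^{(\nu+d_s+d_a)/(2\nu+d_s+d_a)}\big),$$
where $d_s$ and $d_a$ are the state and action dimensions. To our knowledge, no matching Bayesian lower bound is known. It has therefore remained open what the optimal regret is and whether PSRL attains it. We answer both questions.

**Contribution.** Define
$$\nu_*=\max\{\nu,\,2\nu-2\},\qquad \theta=\frac{\nu_*+d_s}{2\nu_*+d_s}.$$

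- For every $\nu>0$, unmodified PSRL has Bayesian regret $\tilde O(N^\theta)$, with polynomial dependence on the horizon. For example, when $\nu=5/2$ and $d_s=d_a=3$, the exponent falls from $17/22$ to $2/3$.
- For every horizon $H\ge2$, every algorithm has Bayesian regret $\tilde\Omega(N^\theta)$.
- For $\nu>2$, both bounds remain valid if the reward function is revealed in advance. Learning the dynamics alone already costs $N^\theta$.

### 1.1 Related Work

The closest works are those of Chowdhury and Gopalan [2019], who analyze GP priors on rewards and transitions, and Flynn et al. [2026], who analyze PSRL on unbounded state spaces. Fan and Ming [2021] also study PSRL for continuous control. Curi et al. [2020] and Kakade et al. [2020] give frequentist bounds in terms of information gain.

In Bayesian optimization, which has no state, Scarlett [2018] obtained $\tilde O(\sqrt N)$ regret in one dimension from the quadratic shape of a sample path at its maximizer. Iwazaki [2025] obtained this rate with high probability for GP-UCB in any dimension, under sufficiently smooth kernels. That proof groups rounds by suboptimality and bounds the information gain of each group on the small region containing it. We use this technique in Lemmas 7 and 9. Information gain on small cubes also appears in Janz et al. [2020].

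In RL, discarding uncertainty that is small relative to the gap goes back to Simchowitz and Jamieson [2019]. Cao and Krishnamurthy [2020] bound regret by covering numbers of near-optimal state-action pairs. We bound such covering numbers under the prior, by a perturbation argument related to isolation lemmas [Beier and Vöcking, 2006]. Our treatment of $\nu>2$ uses action centering [Greenewald et al., 2017; Krishnamurthy et al., 2018] as a proof device, and Hellinger changes of measure as in Foster et al. [2021].

## 2 Preliminaries

The state space is $\mathbb R^{d_s}$ and the action space is $\mathcal A=[-1,1]^{d_a}$, with $d_s,d_a\ge1$. Put $d=d_s+d_a$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for Euclidean or Hilbert norms.

A model $M=(r,f)$ consists of a real-valued reward $r$ and an $\mathbb R^{d_s}$-valued transition map $f$. Episode $n$ starts at $s_{n,1}=\varepsilon_{n,0}$. At step $h\le H$, the learner chooses $a_{n,h}$ and, with $x_{n,h}=(s_{n,h},a_{n,h})$, observes
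$$y_{n,h}=r(x_{n,h})+\varepsilon'_{n,h},\qquad s_{n,h+1}=f(x_{n,h})+\varepsilon_{n,h}.$$

**Assumption 1.** The components $r,f_1,\dots,f_{d_s}$ are independent draws from $\mathcal{GP}(0,k)$. The kernel $k$ is a known Matérn kernel on $\mathbb R^d$, with $k(x,x)=1$ and spectral density
$$S(\omega)=C_S(\kappa_0^2+\|\omega\|^2)^{-\nu-d/2},\qquad \nu,\kappa_0>0.$$

**Assumption 2.** All noise coordinates are $\mathcal N(0,\sigma^2)$, independent of each other and of $M$. The value $\sigma>0$ is known.

In particular, given $M$ and the past, every state has a density bounded by $(2\pi\sigma^2)^{-d_s/2}$.

**Learner's goal.** Set $V_{H+1}=0$ and define
$$\bar V_{h+1}(z)=\mathbb E_\varepsilon V_{h+1}(z+\varepsilon),\qquad Q_h=r+\bar V_{h+1}\circ f,\qquad V_h(s)=\max_aQ_h(s,a).$$
The gap is $\Delta_h(s,a)=V_h(s)-Q_h(s,a)$. Let $\pi$ be the optimal policy of $M$, with a fixed measurable rule for ties. For a policy $p$, let $J(M,p)$ be its expected return and $\mu_h^{M,p}$ the law of its state-action pair at step $h$. The Bayesian regret is the expected total loss of return relative to $\pi$. By telescoping, it equals
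$$\mathrm{BR}_N=\sum_{n\le N}\sum_{h\le H}\mathbb E\,\Delta_h(x_{n,h}).$$

**Posterior sampling.** Let $\mathcal H_n$ be the history before episode $n$. Write $k(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi(x)=e^{i\omega\cdot x}$ belongs to $L^2(S)$, regarded as a real Hilbert space. Given $\mathcal H_n$, the components of $M$ are independent GPs with covariance $\langle\phi(x),\Sigma_n\phi(y)\rangle$, where
$$\Sigma_n^{-1}=I+\sigma^{-2}\sum_{m<n}\sum_{h\le H}\phi(x_{m,h})^{\otimes2}.$$
The posterior standard deviations of a value and of an action difference are
$$\sigma_n(x)=\|\Sigma_n^{1/2}\phi(x)\|,\qquad u_n(s,a,\bar a)=\|\Sigma_n^{1/2}(\phi(s,a)-\phi(s,\bar a))\|.$$

> **Algorithm 1 (PSRL).** For $n=1,2,\dots$, draw $M'=(r',f')$ from the posterior given $\mathcal H_n$, and run its optimal policy $\pi'$ for one episode.

Primed value functions and gaps refer to $M'$.

**Conventions.** Constants $c,C>0$ depend only on $\nu,\kappa_0,\sigma,d_s,d_a$. Put $\ell=\ln(eNH)$. The symbol $\Lambda$ denotes a factor of the form $C(H\ell)^C$. All three symbols may change between occurrences.

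A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $Ce^{-c\ell^{3/2}}$. It stays negligible after multiplication by any fixed power of $NH$.

Let $R=\lceil36\ell^2\rceil$ and $\mathcal B=[-R,R]^{d_s}\times\mathcal A$. For dyadic $b\le1$, a *$b$-cell* is a cube of the grid of side $b$ in $\mathcal B$. In any dimension, $\chi$ is a fixed smooth function with values in $[0,1]$, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$.

**Properties of the sample paths.** The next two routine lemmas are proved in Appendix C.

**Lemma 1 (Uniform Gaussian bound).** Let $g$ be a centered continuous Gaussian field on $\mathcal B$ with $\mathrm{sd}(g(x))\le C$ and $\mathrm{sd}(g(x)-g(y))\le C|x-y|^c$. Except with negligible probability,
$$|Lg|\le\ell\,\mathrm{sd}(Lg)+\mathrm{negl}$$
simultaneously for all sums $L$ of at most four point evaluations with coefficients $\pm1$.

**Lemma 2 (Regular models).** Except with negligible probability, $M$ has the following properties.

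1. Under any policy, the trajectory leaves $\mathcal B$ with negligible probability.
2. We have $|f|\le R$ on $\mathcal B$, and the first two derivatives of each $\bar V_h$ are bounded by $\Lambda$ on $[-R,R]^{d_s}$.
3. If $\nu>2$, the first two derivatives of $r$ and $f$ are bounded by $\Lambda$ on $\mathcal B$.

Moreover, the rewards, transition means and values of one prior-distributed model, evaluated along a trajectory of another, have each fixed moment bounded by a polynomial in $H$. This holds under any coupling of the models.

By the last statement and Cauchy–Schwarz, events of negligible probability contribute negligibly to the expectations below.

**Summary of the information gain analysis.** Define the Bellman residual
$$e_h=r-r'+\bar V'_{h+1}\circ f-\bar V'_{h+1}\circ f'.$$
Telescoping $V'$ along a trajectory of $M$ gives, for every policy $p$,
$$J(M,p)-J(M',\pi')=\sum_h\int(e_h-\Delta'_h)\,d\mu_h^{M,p}.\tag{1}$$
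Given $\mathcal H_n$, the models $M$ and $M'$ are independent and identically distributed. Lemma 1 shows that, except with negligible probability, each component $g$ of $M-M'$ satisfies
$$|g(x)|\le2\ell\sigma_n(x)+\mathrm{negl},\qquad |g(s,a)-g(s,\bar a)|\le2\ell u_n(s,a,\bar a)+\mathrm{negl}\tag{2}$$
throughout $\mathcal B$. Hence $|e_h|\le\Lambda\sigma_n+\mathrm{negl}$ there. Taking $p=\pi'$ in (1) and using $\mathbb EJ(M',\pi')=\mathbb EJ(M,\pi)$ yields
$$\mathrm{BR}_N\le\Lambda\sum_{n,h}\mathbb E\,\sigma_n(x_{n,h})+\mathrm{negl}.\tag{3}$$
The usual argument [Srinivas et al., 2010] bounds this by $\Lambda\sqrt{N\gamma_N}$, where $\gamma_N$ is the largest information gain of $N$ points of $\mathcal B$.

## 3 Optimal Regret of Posterior Sampling

**Theorem 3 (Upper bound).** Under Assumptions 1 and 2, for all $N,H\ge1$, PSRL satisfies
$$\mathrm{BR}_N\le C\big(H\ln(eNH)\big)^C N^{\theta}.$$
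The same bound holds if $r$ is revealed before the first episode and PSRL samples only $f$.

**Theorem 4 (Lower bound).** Fix $H\ge2$. Under Assumptions 1 and 2, there are constants $c',C',N_0>0$ such that every algorithm satisfies
$$\mathrm{BR}_N\ge c'N^\theta/(\ln N)^{C'}\qquad\text{for all }N\ge N_0.$$
If $\nu>2$, this also holds when $r$ is revealed before the first episode.

Both theorems concern the full expectation over the prior, so their constants do not depend on the sample path. The constants in Theorem 4 may depend on $H$. We prove Theorem 3 below and Theorem 4 in Appendix B.

### 3.1 Intuition for the Exponent

A Matérn field is approximately finite-dimensional on a $b$-cell, up to error $b^\nu$. Learning it there to accuracy $\delta=b^\nu$ takes about $\delta^{-2}$ visits. The maximum information gain charges for all $b^{-d_s-d_a}$ cells.

If the gap of a visit is much larger than its uncertainty, that uncertainty can be absorbed into the left side of (3). Only cells containing near-optimal pairs remain. We show that there are about $b^{-d_s}$ of them in expectation. Balancing $N\delta$ against $\delta^{-1}b^{-d_s}$ gives the result for $\nu\le2$.

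When $\nu>2$, an error $\eta$ in the action gradient moves the chosen action by about $\eta$ and costs only $\delta=\eta^2$. A cell resolves gradients to accuracy $\eta=b^{\nu-1}$, which explains the effective smoothness $2\nu-2$. Inequality (3) cannot detect this, because it charges for value errors that are common to all competing actions. We therefore replace it by a second-order inequality.

### 3.2 Proof of Theorem 3

The lemmas of this subsection are proved in Appendix A. If $r$ is revealed, we include it in $\mathcal H_n$, and all arguments apply with $r'=r$.

We start with two properties of the prior.

**Lemma 5 (Near-optimal cells).** Let $b\in[N^{-2},1]$ be dyadic, $t\ge1$ and $h\le H$. The expected number of $b$-cells containing a point with $\Delta_h\le tb^\nu$ is at most $\Lambda t^Cb^{-d_s}$.

**Lemma 6 (Quadratic growth on average).** Let $\nu>2$, $|s|\le R$, $t\ge1/N$ and $h\le H$. Then
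$$\mathbb E\max_{a\in\mathcal A}\big\{t|a-\pi_h(s)|-\Delta_h(s,a)\big\}\le\Lambda t^2.$$

By Lemma 2, we may assume that $N$ exceeds any fixed constant. Let $b$ be the largest dyadic number not exceeding $N^{-1/(2\nu_*+d_s)}$. Put
$$\tau=b^\nu,\qquad w_n=\sigma_n\mathbf 1\{\sigma_n>\tau\},\qquad W=\sum_{n,h}\mathbb E\,w_n(x_{n,h}).$$
In the following lemmas, $K\ge1$ is arbitrary and $\Lambda$ does not depend on $K$.

**Lemma 7 (Large posterior widths).** For every $\nu>0$,
$$W\le\mathrm{BR}_N/K+\Lambda K^Cb^{-\nu-d_s}.$$

For $\nu\le2$, inequality (3) gives $\mathrm{BR}_N\le\Lambda(Nb^\nu+W)$. We take $K$ to be twice this factor $\Lambda$ and rearrange, which is allowed because $\mathrm{BR}_N<\infty$. This gives
$$\mathrm{BR}_N\le\Lambda(Nb^\nu+b^{-\nu-d_s})\le\Lambda N^\theta.$$

Now let $\nu>2$ and $\eta=b^{\nu-1}$. Let $q_{n,h}(\cdot\mid s)$ be the conditional law of $a_{n,h}$ given $\mathcal H_n$ and $s_{n,h}=s$. For the analysis only, draw a *ghost action*
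$$\bar a_{n,h}\sim q_{n,h}(\cdot\mid s_{n,h})$$
using independent randomness. Given $\mathcal H_n$, the pairs $\bar x_{n,h}=(s_{n,h},\bar a_{n,h})$ and $x_{n,h}$ have the same law. Define
$$U=\sum_{n,h}\mathbb E\,u_n(s_{n,h},a_{n,h},\bar a_{n,h}),$$
$$A=\sum_{n,h}\mathbb E\big[|a_{n,h}-\pi_h(s_{n,h})|+|\bar a_{n,h}-\pi_h(s_{n,h})|\big].$$

**Lemma 8 (Second-order regret bound).** For $\nu>2$,
$$\mathrm{BR}_N\le\Lambda(U+\eta A+W+N\eta^2),\qquad \eta A\le3\,\mathrm{BR}_N/K+\Lambda(KN\eta^2+W).$$

**Lemma 9 (Uncertainty of action differences).** For $\nu>2$,
$$U\le\mathrm{BR}_N/K+\Lambda(\eta A+W+N\eta^2)+\Lambda K^C\eta^{-2}b^{-d_s}.$$

Since $b^{-\nu}\le\eta^{-2}$, Lemmas 7–9 combine to give
$$\mathrm{BR}_N\le\frac{\Lambda}{K}\mathrm{BR}_N+\Lambda K^C\big(N\eta^2+\eta^{-2}b^{-d_s}\big).$$
Choose $K$ so that the first coefficient is $1/2$. Because $\eta^2=b^{\nu_*}$, both terms in parentheses are $O(N^\theta)$. This proves Theorem 3. ∎

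## 4 Discussions

- **Fixed rewards.** Lemmas 5 and 6 use the randomness of the reward, even when it is revealed. Theorem 3 therefore does not replace bounds that hold for every fixed reward function. For $\nu\le2$, our lower bound requires the reward to be unknown.
- **Other parameters.** The action dimension still affects the constants and the powers of $H$ and $\ln N$. We have not optimized these.
- **Transition noise.** Nondegenerate noise makes $\bar V_h$ smooth and bounds the state densities. Deterministic dynamics need a separate analysis.
- **Planning.** We assume that PSRL computes the optimal policy of the sampled model exactly.

## 5 Conclusion

Under Matérn priors on the reward and the dynamics, the optimal Bayesian regret of episodic RL is $N^{(\nu_*+d_s)/(2\nu_*+d_s)}$ up to logarithmic factors, and PSRL attains it. The exponent depends only on the state dimension and the smoothness, and it changes form at $\nu=2$.

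## References

- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- V. Bogachev. *Gaussian Measures*. AMS, 1998.
- T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020.
- S. R. Chowdhury and A. Gopalan. Online learning in kernelized Markov decision processes. *AISTATS*, 2019.
- S. Curi, F. Berkenkamp, and A. Krause. Efficient model-based reinforcement learning through optimistic policy search and planning. *NeurIPS*, 2020.
- Y. Fan and Y. Ming. Model-based reinforcement learning for continuous control with posterior sampling. *ICML*, 2021.
- H. Flynn, J. Watson, I. Posner, and J. Peters. Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287, 2026.
- D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
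- K. Greenewald, A. Tewari, S. Murphy, and P. Klasnja. Action centered contextual bandits. *NeurIPS*, 2017.
- S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.
- D. Janz, D. Burt, and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*, 2020.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.
- A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
- I. Osband, D. Russo, and B. Van Roy. (More) efficient reinforcement learning via posterior sampling. *NeurIPS*, 2013.
- V. Paulsen and M. Raghupathi. *An Introduction to the Theory of Reproducing Kernel Hilbert Spaces*. Cambridge University Press, 2016.
- J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.
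- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.
- M. Strens. A Bayesian framework for reinforcement learning. *ICML*, 2000.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- S. Vakili, K. Khezeli, and V. Picheny. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021.

## A Proofs in Section 3

The standard facts (G1)–(G5) and Lemmas 10–13 are stated in Appendix C.

### A.1 Proof of Lemma 5

Fix a $b$-cell with center $x_0=(s_0,a_0)$. Call it *active* if it contains a point $(s,a)$ with $\Delta_h(s,a)\le tb^\nu$. There are $(2R/b)^{d_s}$ choices of $s_0$. It suffices to bound the expected number of active cells with a given $s_0$ by $\Lambda t^C$.

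**When $\nu\le2$.** Put $\alpha=\min\{\nu,1\}$ and $\Omega(\rho)=b^\alpha\rho^{\nu-\alpha}$. For $b\le\rho\le2$, $|s-s_0|\le b$ and $|a-a'|\le2\rho$, write
$$\square g=g(s,a)-g(s_0,a)-g(s,a')+g(s_0,a').$$
For a component $g$ of $M$, splitting the following integral at $\|\omega\|=1/\rho$ and $1/b$ gives
$$\mathrm{Var}(\square g)\le C\int\min\{1,b\|\omega\|\}^2\min\{1,\rho\|\omega\|\}^2S(\omega)\,d\omega\le C\ell\,\Omega(\rho)^2.$$
Similarly, increments over distance at most $2\rho$ have variance at most $C\ell\rho^{2\alpha}$.

By Lemmas 1 and 2 and the mean value formula, except with negligible probability,
$$|\square(\bar V_{h+1}\circ f)|\le\Lambda\big(|\square f|+b^\alpha\rho^\alpha\big).$$
Since $\nu-\alpha\le\alpha$, we have $b^\alpha\rho^\alpha\le C\Omega(\rho)$. Thus there is a factor $\Lambda_0\ge1$ of the form $\Lambda$ such that, except with negligible probability, all these points satisfy
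$$|\square Q_h|\le\Lambda_0\Omega(\rho),\qquad |f(s_0,a)-f(s_0,a')|\le\Lambda_0\rho^\alpha.\tag{4}$$

Suppose that (4) holds and the cell is active, with witness $(s,a)$. For any $a'$ with $\rho'=|a'-a_0|\ge b$,
$$Q_h(s_0,a')-Q_h(s_0,a)\le tb^\nu+\Lambda_0\Omega(\rho')\le2\Lambda_0t\,\Omega(\rho').\tag{5}$$

We now perturb the reward so that all distant actions become suboptimal at $s_0$. Let $D=12\Lambda_0t$ and $\kappa=c/(H\Lambda_0)$. For a dyadic $\rho_0\ge b$, define the deterministic function
$$\psi(\tilde s,\tilde a)=D\sum_{\substack{\rho\text{ dyadic}\\ \rho_0\le\rho\le2}}\Omega(\rho)\,\chi\Big(\frac{\tilde s-s_0}{\kappa\rho}\Big)\chi\Big(\frac{\tilde a-a_0}{\rho}\Big).$$
By (G1), $\|\psi\|_k\le\Lambda t(b/\rho_0)^\alpha$. We can therefore choose $\rho_0\le\Lambda t^{1/\alpha}b$ with $\|\psi\|_k\le1/\ell$.

Let $\rho'\ge\rho_0$. Every cutoff in the sum equals one at $(s_0,a)$, and the term with $\rho\in(\rho'/2,\rho']$ vanishes at $(s_0,a')$. Hence
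$$\psi(s_0,a)-\psi(s_0,a')\ge D\Omega(\rho')/2.$$
The perturbation also affects future rewards. We have $\int\sup_{\tilde a}\psi\,d\tilde s\le CD\kappa b^\alpha$. By Lemma 12 and (4), the difference between the continuation values of $a$ and $a'$ changes by at most
$$CHD\kappa\Lambda_0b^\alpha(\rho')^\alpha\le D\Omega(\rho')/4,$$
provided that the constant in $\kappa$ is small.

Together with (5), this shows that $a'$ is strictly worse than $a$ at $s_0$ in the model $(r+\psi,f)$. The optimal action of that model at $s_0$ is therefore within $\rho_0$ of $a_0$. By (G2),
$$\mathbb P(\text{the cell is active})\le e^2\,\mathbb P\big(|\pi_h(s_0)-a_0|<\rho_0\big)+\mathrm{negl}.$$
The sum over $a_0$ is at most $C(\rho_0/b)^{d_a}+\mathrm{negl}\le\Lambda t^C$.

**When $\nu>2$.** Let $\Lambda_0\ge1$ be the bound on the derivatives of $f$ in Lemma 2, and let $\kappa=c/(H\Lambda_0)$. By (G1) and (G3), after inserting a cutoff in $a$ that equals one on $\mathcal A$, we can write
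$$r(s,a)=r^0(s,a)+\chi\Big(\frac{s-s_0}{\kappa}\Big)\,\xi\cdot a,\qquad \xi\sim\mathcal N(0,v^2I).\tag{6}$$
Here $v\ge1/\Lambda$, and $\xi$ is independent of $(r^0,f)$.

Let $\mathcal I$ be the set of action coordinates in which the cell has distance at least $b$ from both faces of $\mathcal A$. Under Lemma 2, the second derivatives of $Q_h$ are at most $\Lambda$ on $\mathcal B$. If $(s,a)$ is a witness, compare it with the points obtained by changing one coordinate $i\in\mathcal I$ by $\pm b$. Taylor's formula and $b^\nu\le b^2$ give
$$|\partial_{a_i}Q_h(x_0)|\le\Lambda tb\qquad(i\in\mathcal I).\tag{7}$$

Condition on $r^0$, on the coordinates of $\xi$ outside $\mathcal I$, and on an $f$ satisfying the derivative bound. The vector of derivatives in (7) is the sum of a constant, $\xi_{\mathcal I}$, and a continuation term. By Lemma 12, the last term is $CH\kappa\Lambda_0$-Lipschitz in $\xi_{\mathcal I}$. This constant is at most $1/2$ for small $c$.

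The set of $\xi_{\mathcal I}$ satisfying (7) thus has diameter at most $\Lambda tb$, and probability at most $(\Lambda tb)^{|\mathcal I|}$. For given $s_0$ and $\mathcal I$, there are at most $Cb^{-|\mathcal I|}$ cells. Summing completes the proof. ∎

### A.2 Proof of Lemma 6

Use (6) with $s_0=s$. Condition on $(r^0,f)$, with $f$ satisfying the derivative bound. The remaining $f$ contribute at most $2t\cdot\mathrm{negl}\le Ct^2$.

Let $\Phi(\xi)=V_h(s)$. This is a supremum over policies of affine functions of $\xi$, so it is convex and $CH$-Lipschitz.

Fix $\xi$. Consider playing $a$ at $s$ and then following the policy that is optimal for $\xi$. Under the parameter $\xi+z$, this has value $Q_h(s,a)+z\cdot m(a)$, where
$$m(a)=a+\mathbb E\Big[\sum_{j>h}\chi\Big(\frac{s_j-s}{\kappa}\Big)a_j\ \Big|\ s_h=s,\ a_h=a\Big].$$
By the fixed-policy part of Lemma 12, the expectation is $1/2$-Lipschitz in $a$. With $a^*=\pi_h(s)$, we obtain $|m(a)-m(a^*)|\ge|a-a^*|/2$.

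Using $a$ under $\xi+z$ and $a^*$ under $\xi-z$ gives
$$\Phi(\xi+z)+\Phi(\xi-z)-2\Phi(\xi)\ge z\cdot\big(m(a)-m(a^*)\big)-\Delta_h(s,a).$$
Take $z=\pm2t\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. Second differences of $\Phi$ are nonnegative, so
$$\max_a\{t|a-a^*|-\Delta_h(s,a)\}\le\sum_i\big[\Phi(\xi+2t\mathbf e_i)+\Phi(\xi-2t\mathbf e_i)-2\Phi(\xi)\big].$$
The function $z\mapsto\mathbb E_\xi\Phi(\xi+z)$ has second derivatives at most $CH/v$. Hence the right side has expectation at most $\Lambda t^2$. ∎

### A.3 Proof of Lemma 7

Visits outside $\mathcal B$ contribute negligibly to $W$. Visits with $\Delta_h>K\sigma_n$ contribute at most $\mathrm{BR}_N/K$.

Group the other visits by $h$ and by the dyadic $\delta\ge\tau/2$ for which $\delta<\sigma_n(x_{n,h})\le2\delta$. Choose a dyadic $b_\delta$ such that $b_\delta^\nu$ is comparable to a sufficiently small constant times $\delta$. Every visit of the group lies in a $b_\delta$-cell containing a point with gap at most $CKb_\delta^\nu$. By Lemma 5, the expected number of such cells is at most $\Lambda K^C\delta^{-d_s/\nu}$.

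List the feature vectors of the group's visits to one cell as $v_1,v_2,\dots$, in chronological order. If $v_i$ belongs to episode $n$, then $I+\sum_{j<i}v_j^{\otimes2}\preceq C\Sigma_n^{-1}$. Therefore
$$\Big\langle v_i,\Big(I+\sum_{j<i}v_j^{\otimes2}\Big)^{-1}v_i\Big\rangle>\delta^2/C.$$
Lemmas 10 and 11 bound the number of these visits by $C\ell\delta^{-2}$. The group contributes at most $\Lambda K^C\delta^{-1-d_s/\nu}$. Summing over $h$ and dyadic $\delta\ge\tau/2$ proves the lemma. ∎

### A.4 Proof of Lemma 8

Fix an episode $n$ and put $T_n=\sum_h\mathbb E\,\sigma_n^2(x_{n,h})$. Since $\sigma_n\le1$ and $\tau\le\eta$,
$$\sum_nT_n\le NH\eta^2+W.\tag{8}$$

**Changes of measure.** Write $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex, decreases under marginalization, and is at most $\mathrm{KL}(P\|P')$. For $0\le F\le1$,
$$\int F\,dP\le2\int F\,dP'+2\,\mathrm{Hel}^2(P,P').\tag{9}$$

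Let $M''$ be either $M'$ or a further independent posterior draw. In both cases, (2) applies to $M-M''$. The chain rule for Gaussian transitions gives
$$\mathbb E\,\mathrm{Hel}^2\big(\mu_h^{M,\pi'},\mu_h^{M'',\pi'}\big)\le\frac1{2\sigma^2}\sum_j\mathbb E\|(f-f'')(x_{n,j})\|^2\le\Lambda T_n+\mathrm{negl}.\tag{10}$$
Given $\mathcal H_n$, the pairs $(M,\pi)$ and $(M',\pi')$ have the same law. So every $\mathcal H_n$-measurable function $0\le F\le5$ satisfies
$$\mathbb E\int F\,d\mu_h^{M,\pi}=\mathbb E\int F\,d\mu_h^{M',\pi'}\le2\,\mathbb EF(x_{n,h})+\Lambda T_n+\mathrm{negl}.\tag{11}$$

Next, let $\mu$ and $\tilde\mu$ be the laws of $x_{n,h}$ and $\bar x_{n,h}$ given $(\mathcal H_n,M)$. Let $\bar\mu$ be the law of $x_{n,h}$ given $\mathcal H_n$ alone. The laws $\tilde\mu$ and $\bar\mu$ have the same conditional action law, while $\tilde\mu$ and $\mu$ have the same state marginal. Hence $\mathrm{Hel}(\tilde\mu,\bar\mu)\le\mathrm{Hel}(\mu,\bar\mu)$, and so
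$$\mathrm{Hel}^2(\tilde\mu,\mu)\le4\,\mathrm{Hel}^2(\mu,\bar\mu).$$
The law $\mu$ averages $\mu_h^{M,\pi'}$ over $M'$. The law $\bar\mu$ averages $\mu_h^{M'',\pi'}$ over independent $M'$ and $M''$. Convexity, (10) and (9) now give
$$\mathbb E|\bar a_{n,h}-\pi_h(s_{n,h})|\le2\,\mathbb E|a_{n,h}-\pi_h(s_{n,h})|+\Lambda T_n+\mathrm{negl}.\tag{12}$$

**Bound on $A$.** Let $\Psi_h(s)\ge0$ be the maximum in Lemma 6 with $t=K\eta$. It depends only on $M$. Since state densities given $M$ are bounded,
$$K\eta\,\mathbb E\big[|a_{n,h}-\pi_h(s_{n,h})|\,\mathbf 1\{x_{n,h}\in\mathcal B\}\big]\le\mathbb E\Delta_h(x_{n,h})+C\int_{|s|\le R}\mathbb E\Psi_h(s)\,ds.$$
The integral is at most $\Lambda K^2\eta^2$. Dividing by $K$, summing, and using (8) and (12) proves the second claim.

**Bound on the regret.** Subtracting (1) with $p=\pi'$ from (1) with $p=\pi$ gives
$$J(M,\pi)-J(M,\pi')\le\sum_h\int e_h\,d\big(\mu_h^{M,\pi}-\mu_h^{M,\pi'}\big).\tag{13}$$
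At negligible cost, assume (2) and the properties of Lemma 2 for both models, and set $e_h=0$ outside $\mathcal B$. We omit negligible terms from now on.

On $\mathcal B$, we have $e_h=r-r'+\Theta\cdot(f-f')$, where
$$\Theta=\int_0^1\nabla\bar V'_{h+1}\big(f'+t(f-f')\big)\,dt.$$
The function $\Theta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Therefore
$$|e_h(s,a)-e_h(s,\bar a)|\le\Lambda\big(u_n(s,a,\bar a)+\sigma_n(s,\bar a)|a-\bar a|\big).$$

Define the baseline $\beta(s)=\int e_h(s,\bar a)\,q_{n,h}(d\bar a\mid s)$ and the $\mathcal H_n$-measurable function
$$F(s,a)=\int\big[u_n(s,a,\bar a)+\eta|a-\bar a|+w_n(s,\bar a)\big]\,q_{n,h}(d\bar a\mid s)\le5.$$
Since $\sigma_n\le\eta+w_n$, we have $|e_h-\beta|\le\Lambda F$ and $|\beta|\le\Lambda(\eta+F)$. Let $\beta_0$ be $\beta$ truncated to $[-\Lambda\eta,\Lambda\eta]$. Then $|e_h-\beta_0|\le\Lambda F$, and $\beta_0$ depends only on the state. The $h$-th term of (13) is thus at most
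$$\Lambda\int F\,d\mu_h^{M,\pi}+\Lambda\int F\,d\mu_h^{M,\pi'}+\Lambda\eta\,\mathrm{TV}_h,\tag{14}$$
where $\mathrm{TV}_h$ is the total variation distance between the two state marginals.

To bound $\mathrm{TV}_h$, interpolate by policies that use $\pi'$ first and $\pi$ afterwards. Two consecutive such policies differ at one step $j$, whose state is generated by $\pi'$. Gaussian laws are Lipschitz in their means in total variation, and $f$ is $\Lambda$-Lipschitz on $\mathcal B$. Hence
$$\mathbb E\,\mathrm{TV}_h\le\Lambda\sum_{j<h}\mathbb E|a_{n,j}-\pi_j(s_{n,j})|.$$
Finally, $\sum_{n,h}\mathbb EF(x_{n,h})\le U+\eta A+W$, because $\bar x_{n,h}$ and $x_{n,h}$ have the same law given $\mathcal H_n$. Taking expectations in (14), and using (11) and (8), proves the first claim. ∎

### A.5 Proof of Lemma 9

At negligible cost, we consider only visits in $\mathcal B$ and assume the conclusion of Lemma 13. For one visit, abbreviate the state and actions to $s,a,\bar a$ and write $u=u_n(s,a,\bar a)$. Note that $u\le\sigma_n(s,a)+\sigma_n(s,\bar a)$. Let $C_1$ be a large constant. Four types of visits are covered by the first two terms of the claimed bound.

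1. If one of the two widths exceeds $\tau$, then $u\le2w_n(s,a)+2w_n(s,\bar a)$.
2. If neither does and $|a-\bar a|>b$, then $u\le2\tau\le2\eta|a-\bar a|$.
3. If $\Delta_h(s,a)>Ku$, then $u\le\Delta_h(s,a)/K$.
4. Visits with $u\le\eta^2+C_1\ell\eta|a-\bar a|$ contribute at most $NH\eta^2+C_1\ell\eta A$.

Every other visit satisfies
$$\Delta_h(s,a)\le2Kb^\nu,\qquad|a-\bar a|\le b,\qquad u>\eta^2+C_1\ell\eta|a-\bar a|.$$

Fix $h$, a $b$-cell and a dyadic $\delta\ge\eta^2/2$. List these visits to the cell with $\delta<u\le2\delta$ in chronological order, and put $v_i=\phi(s,a)-\phi(s,\bar a)$. By Lemma 11, the vectors $v_i$ lie within distance
$$C\eta|a-\bar a|\le2C\delta/(C_1\ell)$$
of one subspace of bounded dimension.

We have $v_i^{\otimes2}\preceq2\phi(s,a)^{\otimes2}+2\phi(s,\bar a)^{\otimes2}$. If $v_i$ belongs to episode $n$, Lemma 13 therefore gives $I+\sum_{j<i}v_j^{\otimes2}\preceq C\ell^2\Sigma_n^{-1}$. Hence
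$$\Big\langle v_i,\Big(I+\sum_{j<i}v_j^{\otimes2}\Big)^{-1}v_i\Big\rangle>\frac{\delta^2}{C\ell^2}.$$
For large $C_1$, Lemma 10 bounds the number of listed visits by $\Lambda\delta^{-2}$. After summing over $\delta$, the cell contributes at most $\Lambda\eta^{-2}$. By Lemma 5, the expected number of cells involved is at most $\Lambda K^Cb^{-d_s}$. ∎

## B Regret Lower Bound

This appendix proves Theorem 4. Constants may now depend on $H$, and $N$ is large. The scale $b$ will lie between $N^{-2}$ and $N^{-c}$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

Let $G$ be the stationary GP with spectral density
$$S_b(\omega)=C_S(b^{-2}+\|\omega\|^2)^{-\nu-d/2}\le S(\omega).$$
It has variance $Cb^{2\nu}$. In its reproducing kernel Hilbert space (RKHS), the norm of $F((\cdot-x_0)/b)$ is a fixed constant times $b^{-\nu}\|F\|_{\mathrm{Sob}}$, where $\|\cdot\|_{\mathrm{Sob}}$ is the Sobolev norm of order $\nu+d/2$.

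### B.1 Reduction to Pairs of Models

For two fixed models $M^\pm$, let $P^\pm$ be the laws of all observations, and let $E^+$ denote expectation under $P^+$. Then
$$\mathrm{KL}(P^+\|P^-)=\frac1{2\sigma^2}E^+\sum_{n,h}\|(M^+-M^-)(x_{n,h})\|^2.\tag{15}$$
Put $p_0=\mathbb P(|\varepsilon|\le1)^H$, where $\varepsilon$ is a transition noise.

**Claim.** Fix a step $h_*$. Suppose that for each $z\in[-1,1]^{d_s}$ there are coupled prior-distributed models $M^\pm$ and an event $E_z$, determined by the coupling, on which:

- (a) $|f^\pm(s,a)|\le C(1+|s|)^2$ everywhere;
- (b) $\Delta^+_{h_*}(z,a)+\Delta^-_{h_*}(z,a)\ge\gamma$ for all $a$;
- (c) $\mathrm{KL}(P^+\|P^-)\le p_0^2/2$.

Then $\mathrm{BR}_N\ge cN\gamma\int\mathbb P(E_z)\,dz$. If $r^+=r^-$, the same bound holds when the reward is revealed.

*Proof.* Let $a_n(z)$ be the action the algorithm would choose if $s_{n,h_*}=z$. It is a function of the preceding observations. Let $p_n$ be the conditional density of $s_{n,h_*}$ given those observations and the model. Then
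$$\mathrm{BR}_N\ge\sum_n\int_{[-1,1]^{d_s}}\mathbb E\big[p_n(z)\Delta_{h_*}(z,a_n(z))\big]\,dz.$$
Compute each expectation as the average over $M^+$ and $M^-$, and fix a pair in $E_z$.

By (a), there is a constant $B$ such that the event
$$B_n=\{|s_{n,j}|\le B\text{ for all }j<h_*\}$$
has $P^+$-probability at least $p_0$. On $B_n$, we have $p_n(z)\ge c$ under both models.

Let $D_n=\{\Delta^+_{h_*}(z,a_n(z))\ge\gamma/2\}$. By (b), the sum of the two conditional expectations is at least
$$c\gamma\big[P^+(B_n\cap D_n)+P^-(B_n\setminus D_n)\big]\ge c\gamma\big[p_0-\mathrm{TV}(P^+,P^-)\big].$$
By (c) and Pinsker's inequality, the total variation distance is at most $p_0/2$. ∎

### B.2 The Case $\nu\le2$

Take $h_*=H$, so that $Q_{h_*}=r$. Let $r_L$ be a GP with spectral density $S-S_b$.

By scaling, there is a constant $c_1\in(0,1)$ such that multiplication by $X(s)=c_1\chi((s-z)/b)$ is a contraction on the RKHS of $G$. By (G4), there is a centered GP $G^0$ whose covariance is $1-X(s)X(s')$ times that of $G$. Take $r_L,G^0,G,f$ independent and set
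$$r^\pm=r_L+G^0\pm XG,\qquad f^\pm=f.$$
Both models have the prior law.

**Separation.** All functions in this paragraph are evaluated at the state $z$. The minimum over $a$ of the sum in (b) is
$$\Gamma=\max r^++\max r^--2\max(r_L+G^0).$$
Let $m(t)=\mathbb E\max(r_L+tG)$, which is convex in $t$. At the state $z$, the process $G^0$ has the law of $\sqrt{1-c_1^2}\,G$. Hence
$$\mathbb E\Gamma=2\Big[m(1)-m\Big(\sqrt{1-c_1^2}\Big)\Big]\ge c\,[m(1)-m(0)].$$

Let $\hat a$ maximize $r_L$. By (G5), with positive probability the value of $r_L+G$ at $a=0$ exceeds its maximum over $|a|\ge1/2$ by one. This probability does not depend on $z$ or $b$. Also $\sup_a|G|\to0$ in probability by Lemma 1. Thus $\mathbb P(|\hat a|\le1/2)\ge c$.

Put $t=\ell^{-2}$ and $\alpha=\min\{\nu,1\}$. We need two spectral estimates. First, integrating over $\|\omega\|\le1/b$ or over $\|\omega\|\asymp1/(tb)$ gives
$$\mathrm{sd}\big(G(a+tb\mathbf e_1)-G(a-tb\mathbf e_1)\big)\ge cb^\nu t^\alpha.$$
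Second, $S-S_b\le CS\min\{1,(b\|\omega\|)^{-2}\}$. Splitting the integral at $1/b$ and $1/(tb)$ gives
$$\mathrm{Var}\big(r_L(a+tb\mathbf e_1)+r_L(a-tb\mathbf e_1)-2r_L(a)\big)\le C\ell\,b^{2\nu}t^{2+2\alpha}.$$
By Lemma 1, the supremum over $|a|\le1/2$ of the absolute second difference has expectation at most $C\ell^{3/2}b^\nu t^{1+\alpha}$.

To bound $m(1)$ from below, choose the better of $\hat a\pm tb\mathbf e_1$ when $|\hat a|\le1/2$, and choose $\hat a$ otherwise. Use $\max\{x,y\}=(x+y+|x-y|)/2$ and $\mathbb E|x+Z|\ge\mathbb E|Z|$ for centered Gaussian $Z$. This gives
$$m(1)-m(0)\ge cb^\nu t^\alpha-C\ell^{3/2}b^\nu t^{1+\alpha}\ge b^\nu/\Lambda.$$
Since $0\le\Gamma\le2\sup_a|G|$, we also have $\mathbb E\Gamma^2\le\Lambda b^{2\nu}$. By the Paley–Zygmund inequality, (b) holds with $\gamma=b^\nu/\Lambda$ with probability at least $1/\Lambda$. Condition (a) is independent of this event and has probability at least $1/2$ for large $C$.

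**Information.** The two rewards differ only where $|s-z|\le b$, and state densities are bounded. By (15) and Lemma 1,
$$\mathbb E\,\mathrm{KL}(P^+\|P^-)\le\Lambda Nb^{2\nu+d_s}.$$
Take $b=(N\ell^{C_2})^{-1/(2\nu+d_s)}$ with $C_2$ large. By Markov's inequality, (a)–(c) hold together with probability at least $1/\Lambda$. The claim gives $\mathrm{BR}_N\ge Nb^\nu/\Lambda\ge N^\theta/\Lambda$.

### B.3 The Case $\nu>2$

Take $h_*=H-1$ and $\eta=b^{\nu-1}$. We perturb only the dynamics. Write $\partial$ for the derivative in the first action coordinate, and put $\mathcal K=[-2,2]^{d_s}\times\mathcal A$.

**A set of models with positive probability.** Consider the model
$$r^\circ(s,a)=s^{(1)}-\|a\|^2,\qquad f^\circ(s,a)=(s^{(1)}+a^{(1)})\mathbf e_1,$$
where the superscript denotes the first coordinate. Its action values are
$$Q_h^\circ(s,a)=(H-h+1)s^{(1)}+(H-h)a^{(1)}-\|a\|^2+\text{const}.$$
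The action $\mathbf e_1/2$ is optimal at step $H-1$ and has gap at least $1/4$ at every other step.

Let $\mathcal M$ be the set of models whose components are within $\epsilon_1$ of those of $(r^\circ,f^\circ)$ in the norm
$$\sup\frac{|g(s,a)|}{(1+|s|)^2}+\|g\|_{C^2(\mathcal K)}.$$
The sample paths and the components of $(r^\circ,f^\circ)$ lie in the closure of $C_c^\infty$ under this norm. So $\mathbb P(\mathcal M)>0$ by (G5).

On $\mathcal M$, backward induction gives $|V_h-V_h^\circ|\le C\epsilon_1(1+|s|)^C$. After Gaussian smoothing, each fixed derivative of $\bar V_h-\bar V_h^\circ$ is $O(\epsilon_1)$ on compact sets. Hence $\|Q_h-Q_h^\circ\|_{C^2(\mathcal K)}\le C\epsilon_1$.

Fix small constants $c_2$ and then $\epsilon_1$ so that the following hold on $\mathcal M$ for $|s|\le2$.

- The Hessian of $Q_{H-1}(s,\cdot)$ has eigenvalues in $[-5/2,-3/2]$, and its maximizer is within $c_2/2$ of $\mathbf e_1/2$.
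- $\Delta_h(s,a)\ge1/8$ whenever $h\ne H-1$ and $|a-\mathbf e_1/2|\le c_2$.
- The first coordinate of $\nabla\bar V_H(f(s,a))$ is at least $1/2$.

In particular, for $|s|\le2$ and $|a-\mathbf e_1/2|\le c_2$,
$$\big(\partial Q_{H-1}(s,a)\big)^2\le C\Delta_h(s,a)\qquad\text{for every }h\le H.\tag{16}$$

**The coupling.** Decompose each component $g$ of $M$ into independent stationary parts $g_L$ and $g-g_L$, where $g_L$ has spectral density $(S-S_b)\mathbf 1\{\|\omega\|\le1/b\}$. The spectral density of $g-g_L$ lies between $S_b$ and $CS_b$. In particular, $f_1-f_{1,L}$ contains a copy of $G$ as an independent summand.

Put $Q_L=r_L+\bar V_H\circ f_L$, where $\bar V_H$ is computed from the full reward $r$. Let $\hat a$ maximize $Q_L(z,\cdot)$, and put $x_0=(z,\hat a)$. With $j_*=\lceil\nu+d/2\rceil+1$ and $\lambda=\ell^{-j_*-1}$, define
$$\psi(x)=\lambda\eta\,\chi\Big(\frac{x-x_0}{b}\Big)\,\partial Q_L(x).$$
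Replace $\psi$ by zero if its norm in the RKHS of $G$ exceeds one.

The function $\psi$ is independent of $G$. By (G3), given $(r,r_L,f_L)$ we can write $G=G^0+\xi\psi$, with $\xi\sim\mathcal N(0,1)$ independent of $G^0$. Let $M^+=M$, and obtain $M^-$ by replacing $\xi$ with $-\xi$. Both models have the prior law, and their rewards coincide.

Let $E'_z$ be the event that $M\in\mathcal M$, that $c\le|\xi|\le C$, and that every component satisfies, on $\mathcal K$,
$$|D^j(g-g_L)|\le C\ell b^{\nu-j}\quad(0\le j\le2),\qquad |D^jg_L|\le C\ell b^{2-j}\quad(2\le j\le j_*).$$
By Lemma 1, applied to $D^j(g-g_L)$ and $b^{j-2}D^jg_L$, these derivative bounds fail with negligible probability. For suitable constants, $\mathbb P(E'_z)\ge\mathbb P(\mathcal M)/2$.

Work on $E'_z$, and write $Q^\pm$ for the action values at step $H-1$. On $\mathcal K$,
$$\|Q^+-Q_L\|_{C^1}\le C\ell\eta,\qquad\|Q^+-Q_L\|_{C^2}=o(1).\tag{17}$$
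By strong concavity, $\hat a$ is interior and lies within $C\ell\eta=o(b)$ of the maximizer $a^+$ of $Q^+(z,\cdot)$. In particular, $\partial Q_L(x_0)=0$.

The chain rule now gives $|D^j\partial Q_L|\le C\ell^{j_*}b^{1-j}$ for $0\le j<j_*$ and $|x-x_0|\le b$. Hence the RKHS norm of $\psi$ is at most $C/\ell$, and $\psi$ was not replaced by zero. Also $|\psi|\le C\lambda\eta b$ and $\|\psi\|_{C^2}=o(1)$. Condition (a) follows for both models. The action Hessians of $Q_L$ and $Q^\pm$ have eigenvalues in $[-3,-1]$, and $Q^-(z,\cdot)$ has an interior maximizer $a^-$.

**Separation.** The cutoff equals one near $(z,a^+)$, so $|\partial\psi(z,a^+)|\ge\lambda\eta$. Since $f^+-f^-=2\xi\psi\mathbf e_1$, at this point
$$|\partial Q^-|=|\partial(Q^+-Q^-)|\ge c|\partial\psi|-C|\psi|\ge c\lambda\eta.$$
Therefore $\|a^+-a^-\|\ge c\lambda\eta$. By strong concavity, the two gaps of any action sum to at least $\|a^+-a^-\|^2/4$. Thus (b) holds with $\gamma=c\lambda^2\eta^2$.

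**Information.** By (16) and (17), for every $h$,
$$\psi(s,a)^2\le C\eta^2\big(\Delta_h^+(s,a)+\ell^2\eta^2\big)\mathbf 1\{|s-z|\le b\}.$$
Insert this into (15), take expectations and integrate over $z$. Since $M^+$ has the prior law,
$$\int\mathbb E\big[\mathbf 1_{E'_z}\mathrm{KL}(P^+\|P^-)\big]\,dz\le C\eta^2b^{d_s}\big(\mathrm{BR}_N+N\ell^2\eta^2\big).$$

Choose $b$ by $N\ell^3\eta^4b^{d_s}=1$, so that $N\eta^2\ge N^\theta/\Lambda$. If $\mathrm{BR}_N\ge N\eta^2$, the theorem follows. Otherwise the last integral is at most $C/\ell$. Let $E_z$ be the intersection of $E'_z$ with (c). Markov's inequality gives $\int\mathbb P(E_z)\,dz\ge c$, and the claim yields
$$\mathrm{BR}_N\ge cN\lambda^2\eta^2\ge N^\theta/\Lambda.$$
This completes the proof of Theorem 4. ∎

## C Auxiliary Lemmas

We use the following standard facts [Bogachev, 1998; Paulsen and Raghupathi, 2016]. Here $\|\cdot\|_k$ is the RKHS norm of a centered GP $g$ with kernel $k$.

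- **(G1)** For the Matérn kernel, $\|\cdot\|_k$ is equivalent to the Sobolev norm $\|\cdot\|_{\mathrm{Sob}}$ of order $\nu+d/2$. Hence $\|F((\cdot-x_0)/\rho)\|_k\le C\rho^{-\nu}\|F\|_{\mathrm{Sob}}$ for $\rho\le2$.
- **(G2)** If $\|\psi\|_k\le1/\ell$, then $\mathbb P(g+\psi\in E)\le e^2\,\mathbb P(g\in E)+e^{-\ell^2/2}$ for every measurable $E$. This follows from the Cameron–Martin formula: under the shifted law, the log-likelihood ratio is $\mathcal N(\|\psi\|_k^2/2,\|\psi\|_k^2)$.
- **(G3)** If $\sum_i\|\psi_i\|_k^2\le1$, then $g$ has the law of $g^0+\sum_i\xi_i\psi_i$, where the $\xi_i$ are independent standard normals and $g^0$ is an independent centered GP.
- **(G4)** If multiplication by $X$ is a contraction on the RKHS, then $(1-X(x)X(y))k(x,y)$ is positive semidefinite.
- **(G5)** The support of a centered Gaussian measure on a separable Banach space is the closure of its RKHS. The Matérn RKHS contains $C_c^\infty$.

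**Proof of Lemma 1.** Take a grid of mesh $e^{-\ell^{3/2}}$ in $\mathcal B$. It supports at most $e^{C\ell^{3/2}}$ sums $L$. Each violates $|Lg|\le\ell\,\mathrm{sd}(Lg)$ with probability at most $2e^{-\ell^2/2}$. By Dudley's bound and Gaussian concentration, the oscillation of $g$ on every grid cube is negligible, except with negligible probability. Rounding to the grid also changes $\mathrm{sd}(Lg)$ negligibly. ∎

**Proof of Lemma 2.** Let
$$Z=1+\max_g\sup_{s,a}\frac{|g(s,a)|}{(1+|s|)^{1/2}},$$
where $g$ ranges over the components of $M$. Stationarity, Gaussian concentration on unit cubes and a union bound give $\mathbb P(Z>t)\le Ce^{-ct^2}$. For $\nu>2$, the same argument applies to the first two derivatives, which proves item 3.

Let $Y=Z+\max_h|\varepsilon_h|$. Induction gives, under any policy,
$$1+|s_j|\le\max\{1+|s_h|,\,9Y^2\}\qquad(j\ge h).$$
This bounds rewards, transition means and values by polynomials in $H$, $Z$, the state and the noise maximum, and so proves the moment statement.

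On $\{Z\le\ell\}$, it also gives item 1 and $|V_h(s)|\le\Lambda(1+|s|)$. On this event, $|f|\le\ell(1+R)^{1/2}\le R$ on $\mathcal B$. Differentiating the Gaussian density in the definition of $\bar V_h$ completes item 2. ∎

The next lemma uses the head-and-tail bound on information gain of Vakili et al. [2021].

**Lemma 10 (Local information gain).** Let $0<\delta\le1$. Let $v_1,\dots,v_m$, with $m\le N$, have norm at most two and lie within distance $\delta/2$ of a subspace of dimension $p$. If
$$\Big\langle v_i,\Big(I+\sum_{j<i}v_j^{\otimes2}\Big)^{-1}v_i\Big\rangle\ge\delta^2\quad\text{for all }i,$$
then $m\le4p\,\delta^{-2}\ln(1+4N)$.

*Proof.* The determinant lemma gives
$$\ln\det\Big(I+\sum_iv_i^{\otimes2}\Big)\ge m\ln(1+\delta^2)\ge m\delta^2/2.$$
Apply Fischer's inequality to the subspace and its orthogonal complement, and use $\ln\det(I+T)\le\operatorname{tr}T$ on the complement. This bounds the left side by $p\ln(1+4N)+m\delta^2/4$. ∎

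**Lemma 11 (Local approximation).** On a cube of side at most $3b$, with $b\le1$, we can write $\phi=\phi_0+\phi_1$. Here $\phi_0$ takes values in a subspace of dimension at most $C$, and $\|\phi_1(x)\|\le Cb^\nu$. If $\nu>1$, then also
$$\|\phi_1(x)-\phi_1(y)\|\le Cb^{\nu-1}|x-y|.$$

*Proof.* Put $q=\lceil\nu\rceil$. For $\|\omega\|\le1/b$, let $\phi_0(x)(\omega)$ be the Taylor polynomial of degree $q$ of $x\mapsto e^{i\omega\cdot x}$ at the center of the cube. For other $\omega$, let it be zero. Then
$$|\phi_1|\le C\min\{1,b\|\omega\|\}^{q+1},\qquad|\nabla_x\phi_1|\le C\|\omega\|\min\{1,b\|\omega\|\}^{q}.$$
Squaring and integrating against $S$ proves both bounds. ∎

**Lemma 12 (Perturbing the reward).** Suppose that $r$ is replaced by $r+\psi$, where $|\psi(s,a)|\le\bar\psi(s)$. Then each $\nabla\bar V_h$ changes by at most $CH\int\bar\psi$ in supremum norm. The same holds for the Gaussian smoothing of the value function of any fixed policy.

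*Proof.* Future states have bounded densities. So the value of every policy at $s$, and hence the optimal value, changes by at most $\bar\psi(s)+CH\int\bar\psi$. Convolve this bound with the absolute gradient of the Gaussian density, which is bounded and integrable. ∎

**Lemma 13 (Ghost design).** Except with negligible probability, for all $n\le N$ and $h\le H$,
$$\sum_{m<n}\phi(\bar x_{m,h})^{\otimes2}\preceq2\sum_{m<n}\phi(x_{m,h})^{\otimes2}+10\ell^2I.$$

*Proof.* Fix $h$, and first project all features onto finitely many vectors of an orthonormal basis. Put
$$Y_m=\tfrac1{10}\big(\phi(\bar x_{m,h})^{\otimes2}-2\phi(x_{m,h})^{\otimes2}\big),\qquad Z_n=\sum_{m<n}Y_m.$$
Let $\mathbb E_m$ condition on $\mathcal H_m$ and on the ghost actions of earlier episodes. These ghost actions carry no information about $M$ beyond $\mathcal H_m$. The two rank-one operators in $Y_m$ therefore have the same conditional mean $P_m$.

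Features have norm at most one, so $\mathbb E_mY_m=-P_m/10$ and $\mathbb E_mY_m^2\preceq P_m/10$. Since $e^{Y_m}\preceq I+Y_m+Y_m^2$, we obtain $\mathbb E_me^{Y_m}\preceq I$.

For a fixed symmetric matrix $Z$ and a random symmetric matrix $Y$, Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{Z+Y}\le\operatorname{tr}\exp\big(Z+\ln\mathbb Ee^Y\big)$$
[Tropp, 2012, Corollary 3.3]. Iterating yields $\mathbb E\operatorname{tr}(e^{Z_n}-I)\le0$. Also $\operatorname{tr}Z_n\ge-N$. Hence the nonnegative variable $\operatorname{tr}(e^{Z_n}-I-Z_n)$ has expectation at most $N$, and
$$\mathbb P\big(\lambda_{\max}(Z_n)>\ell^2\big)\le\frac{N}{e^{\ell^2}-1-\ell^2}.$$
This bound does not depend on the dimension of the projection, and the events increase with that dimension. Passing to the limit and taking a union bound over $n$ and $h$ proves the lemma. ∎
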